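# Reweighted Least Squares for Matrix Completion at the Local Counting Bound

Claude

*Autonomous unpublished manuscript*

***Abstract*—The difficulty of a matrix completion problem is commonly measured by FR, the number of degrees of freedom per observed entry. When entries are sampled with unequal probabilities, FR does not even decide whether the completion is unique. We show that a local version, FR\*, gives a sharp threshold for polynomial-time recovery. The unknown matrix is a product of two independent Gaussian factors, with $n$ rows and columns in total and a known rank $r$ between $\mathrm{polylog}\,n$ and $n/\mathrm{polylog}\,n$. Its entries are observed independently with known probabilities of order at most $r/n$. The probabilities must satisfy a connectivity condition, but may vanish on large blocks. If FR\* is at most a constant below one, a reweighted least squares algorithm followed by Gauss–Newton steps converges to the matrix with high probability. If FR\* is at least a constant above one, there are infinitely many completions with high probability. The running time is polynomial, with a degree depending on the constants in the assumptions.**

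## I. Introduction and motivation

The *matrix completion problem* is to recover a low-rank matrix $X_0\in\mathbb R^{n_1\times n_2}$ from its entries on a set $\Omega$:

$$\text{minimize } \operatorname{rank}(X)\quad\text{subject to } \mathcal P_\Omega(X)=\mathcal P_\Omega(X_0).$$

Mohan and Fazel [1] proposed the algorithm IRLS-0 for this problem and graded their experiments by $\mathrm{FR}=r(n_1+n_2-r)/|\Omega|$. With a geometrically decreasing regularization parameter, they recovered Gaussian low-rank matrices on "hard" problems with FR up to $0.87$. They asked for performance guarantees, and suggested combining reweighting with a factorization of $X$. We ask which hard problems such a combination can solve, and answer the question for nonuniform sampling.

Call rows and columns *lines*, and let $n=n_1+n_2$. Let $X_0=UV^T$, where $U$ and $V$ have $r$ columns and independent $N(0,1)$ entries. Entry $(i,j)$ is observed independently with probability $p_{ij}$. The rank and the probabilities are known. For a set $S$ of lines, let $e(S)$ be the expected number of observed entries lying on at least one line of $S$. Define

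$$\mathrm{FR}^*=\max_{S\ne\emptyset}\frac{r|S|}{e(S)}.$$

We assume, for positive constants $C_0,c_0,C_1$:

- **(A1)** $p_{ij}\le C_0r/n$.
- **(A2)** For every $S$, the expected number of observed entries with exactly one of their two lines in $S$ is at least $c_0r\min(|S|,n-|S|)$.
- **(A3)** $(\log n)^{C_1}\le r\le n/(\log n)^{C_1}$.

We prove that $X_0$ is recovered in polynomial time if $\mathrm{FR}^*\le\phi$ for a constant $\phi<1$, provided $C_1$ is large in terms of $\phi,c_0,C_0$ (Theorem III.2). The completion is not unique if $\mathrm{FR}^*\ge\phi$ for a constant $\phi>1$ (Theorem III.3). Thus, to first order, no design in this class has a gap between identifiability and efficient recovery.

The algorithm alternates weighted least squares fits of the two factors. If line $j$ carries error variance $s_j$, a suitably weighted fit of line $i$ has error variance $s$, where

$$\sum_jp_{ij}\frac{s}{s+s_j}=r. \tag{1}$$

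The counting condition supplies a profile of variances that this recursion contracts. Making (1) rigorous requires independence between a line and its regressors. Fresh samples at each iteration, as in [2], would lose the sharp constant. We instead run the algorithm on all unions of $O(\log n)$ groups of lines, and fit each group from the run that omits it. The resulting algorithm is a theoretical one, and our theorems do not cover IRLS-0 as implemented in [1].

For uniform sampling, $O(\mu nr\log n)$ entries are now known to suffice for every $\mu$-incoherent matrix, by convex [3], [4] or nonconvex [5] methods. For sufficiently regular subspaces, [6] uses $nr^{1+o(1)}$ entries up to logarithms. Nonuniform sampling is treated in [7]–[9]. These results cover deterministic matrices, but do not locate a sharp threshold. Guarantees for IRLS include local convergence for completion [10] and global rates for the nuclear norm under a null space property [11].

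Closest to our result is the nonrigorous prediction of Kabashima et al. [12] that message passing reaches the counting bound under uniform sampling; see also the cavity algorithm of [13]. Counting obstructions are standard in the algebraic theory of completion [14]. For the related problem of rigidity of Erdős–Rényi graphs, Peled and Peleg [15] proved that the edge count is sharp when $C\log n/n\le p=o(n^{-1/2})$, without a recovery algorithm. Our proof borrows leave-one-out analysis of regression [16], cross-fitting [17], and the use of self-avoiding walks with held-out data for weak recovery [18].

Section II gives the algorithm and its analysis. Section III proves exact recovery and the converse, and gives examples. Section IV lists open questions.

## II. Reweighted least squares for nonuniform sampling

### Notation

Rows and columns form the two *sides*. Let $y_i\in\mathbb R^r$ be the factor of line $i$, so that $x_{ij}=\langle y_i,y_j\rangle$. Let $\xi_{ij}$ indicate that this entry is observed. We regard $p$ as a symmetric array indexed by lines, and put $d_i=\sum_jp_{ij}$ and $P(i,j)=p_{ij}/d_i$. Sums over a set of lines run over the relevant side. The matrices $Y,H,F,\dots$ have rows $y_j^T,h_j^T,f_j^T,\dots$, and $F_N$ consists of the rows indexed by $N$. The operator norm is $\|\cdot\|$, and matrix error terms are measured in it.

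In this section (A1)–(A3) hold, $\mathrm{FR}^*\le\phi<1$, and $\varepsilon=(1-\phi)/10$. Constants $c,C$ depend only on $\phi,c_0,C_0$. Put

$$\omega=r/n+1/r.$$

We write $L$ for a bound of the form $(\log n)^C$, and $\delta$ for a bound of the form $L\omega^c$. Both may change between occurrences. We choose $C_1$ last, so $\delta$ is smaller than any required power of $1/\log n$. An event holds *w.o.p.* if its failure probability decays faster than every power of $n$. It is *negligible* if its probability is at most $n^Ce^{-\log^4n}$.

We use three standard tools.

**(T1) Matrix Bernstein [19].** A sum of independent centered $k_1\times k_2$ matrices, with norms at most $R$ and variance parameter $\sigma^2$, has norm above $t$ with probability at most $(k_1+k_2)\exp(-t^2/(2\sigma^2+2Rt/3))$. Summands that are bounded only w.o.p. are first truncated. In particular, suppose that $\|F\|^2\le sn$ and $\|f_j\|^2\le sr$, and that $N$ is sampled with probabilities at most $C_0r/n$. Then $\|F_N\|^2\le Csr\log^5n$ outside a negligible event.

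**(T2) Moment inequality [20].** Let $Z$ be a function of independent variables, and let $Z^{(l)}$ result from resampling the $l$th. For $t\ge2$,
$$\|Z-\mathbb EZ\|_{L^t}\le C\sqrt t\,\Big\|\Big(\sum_l\mathbb E'(Z-Z^{(l)})^2\Big)^{1/2}\Big\|_{L^t},$$
where $\mathbb E'$ averages over the resampling.

**(T3) Gaussian matrices.** If the $h_j\in\mathbb R^r$ are independent centered Gaussians with covariances at most $sI$, then w.o.p. $\|H_T\|^2\le Cs(r+|T|\log n)$ for all sets $T$. For a unit vector $x$, the $k$th largest value of $\langle h_j,x\rangle^2$ is therefore at most $Ls(1+r/k)$. Hence $\|Hx\|_4^4\le Ls^2\omega nr$.

### A. The weights

The first lemma is a quantitative form of the classical link between Hall-type conditions and graph orientations. Each entry is divided between its two lines in Bradley–Terry proportions.

**Lemma II.1.** *There is a constant $\Lambda$, and a vector $\lambda\in[1,\Lambda]^n$ computable in polynomial time, such that for every line $i$,*
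$$\ell_i:=\sum_jp_{ij}\frac{\lambda_i}{\lambda_i+\lambda_j}\ge(1+4\varepsilon)r.$$

*Proof:* Start from $\lambda=1$. While some $\ell_i<(1+4\varepsilon)r$, multiply $\lambda_i$ by $1+\varepsilon$. Raising one coordinate cannot increase the other loads. So at all times, $\lambda_i>1$ implies $\ell_i\le(1+6\varepsilon)r$.

Let $S_t=\{i:\lambda_i>\varepsilon^{-t}\}$ for $t\ge0$. An entry on a line of $S_{t+1}$ gives at least a fraction $1/(1+\varepsilon)$ of its probability to lines of $S_t$. Thus
$$(1+6\varepsilon)r|S_t|\ge\frac{e(S_{t+1})}{1+\varepsilon}\ge\frac{1+10\varepsilon}{1+\varepsilon}\,r|S_{t+1}|.$$
The sizes decay geometrically, so $|S_t|\le\varepsilon n/C_0$ for a constant $t$. A line of $S_{t+1}$ would then have load at least $(1+9\varepsilon)r/(1+\varepsilon)>(1+6\varepsilon)r$. Hence $S_{t+1}$ is always empty, and the procedure stops after $O(n)$ updates. ■

For $\eta\in(1,2]$ put $\mu_i=\lambda_i/\eta^2$. Let $W$ be the stochastic matrix whose $i$th row is proportional to $p_{ij}/(\mu_i+\lambda_j)$. For matrices $\Gamma_i$ indexed by one side, let $\operatorname{osc}\Gamma=\max_{i,i'}\|\Gamma_i-\Gamma_{i'}\|$.

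**Lemma II.2.** *There is an even constant $m$ with $P^m(i,j)\ge c/n$ for all $i,j$ on the same side. There is also a constant $\varrho<1$, independent of $\eta$, such that $[\Gamma]:=\sup_{t\ge0}\varrho^{-t}\operatorname{osc}(W^t\Gamma)$ satisfies*
$$\operatorname{osc}\Gamma\le[\Gamma]\le C\operatorname{osc}\Gamma,\qquad [W\Gamma]\le\varrho[\Gamma].$$

*Proof:* We have $r\le d_i\le C_0r$, so both sides have at least $n/C_0$ lines and $P(i,j)\le C_0/n$. By (A2), Cheeger's inequality and bipartiteness, all eigenvalues of $P$ other than the simple eigenvalues $\pm1$ have modulus at most $1-c$. For even $m$, it follows that $P^m(i,j)$ is within $C(1-c)^m/n$ of the stationary probability of $j$ on its side. This proves the first claim. Since $W\ge cP$ entrywise, $W^m$ contracts $\operatorname{osc}$ by a constant factor $\varrho^m<1$. The remaining claims follow. ■

Fix $\eta>1$ with $\eta^2\le1+2\varepsilon$ and $\varrho\sqrt\eta<1$. The regularization schedule is $\gamma^k=\gamma^0/\eta^k$, where $\gamma^0$ is a sufficiently large power of $\log n$.

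### B. The algorithm

Assign each line independently and uniformly to one of $K=\lceil C\log n\rceil$ *cells*. Some cells are *reserved*, and the others are *folds*. A *node* is a union of folds, so there are at most $2^K=n^{O(1)}$ nodes.

The algorithm has $T=O(\log n)$ stages. Each computes an object at every node $I$ from earlier objects at $I$ or at its *children* $I\setminus D$, where $D\subset I$ is a fold. A stage that needs reserved cells takes a constant number of new ones. We choose $K$ so that $T$ plus the number of reserved cells is at most $\varepsilon K$. Claims about stage $t$ concern nodes that omit at most $T-t$ folds. An undefined operation returns zero.

The object at $I$ uses only entries whose two lines lie in $I$ or in reserved cells already taken. Therefore:

> The object at $I\setminus D$ is independent of the factors and the sampling indicators of all lines in $D$.

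We always condition on the child before analyzing $D$. We need no independence between the outputs for different folds, since a polynomial union bound suffices.

The weights in the sums below come from a fixed list of $n^{O(1)}$ bounded *test vectors*. They depend only on $p$ and the schedule. They are products of side indicators, rows and columns of $nP^t$ ($1\le t\le m$) and $nW$, and the bounded functions of $\lambda$ and $\gamma^k$ that appear in the proofs. By Hoeffding's inequality and Gaussian concentration, w.o.p. every cell $D$, test vector $v$ and line $j$ satisfy

$$\Big|K\sum_{j\in D}v_j-\sum_jv_j\Big|\le n^{2/3},\qquad\Big\|\sum_{j\in D}v_j(y_jy_j^T-I)\Big\|\le\delta n,\qquad\big|\|y_j\|^2-r\big|\le\delta r. \tag{2}$$

In particular, for every node $J$ under consideration,

$$\sum_{j\in J}p_{ij}\frac{\lambda_i}{\lambda_i+\lambda_j}\ge(1+2\varepsilon)r,\qquad t_i(J):=r\Big(\sum_{j\in J}\frac{p_{ij}\mu_i}{\mu_i+\lambda_j}\Big)^{-1}\le1. \tag{3}$$

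The iterate $B^k(I)$ has rows $b_j\in\mathbb R^r$, indexed by the lines of $I$ on one side. The side alternates with $k$. These rows estimate the $y_j$ only up to a change of basis, so the outputs of different children must be aligned. Let $D_1$ be the first fold of $I$. Fix one reference line on each side, and write $i_0$ for the one opposite to the current iterate. The initial iterate and the estimator $\mathcal G$ are constructed in Section II-D.

**TABLE I. Reweighted least squares with nested cross-fitting**

> Compute $B^0(I)$ for all nodes. While $\gamma^k>n^{-260}$, set $s_j=\gamma^k\lambda_j$. For every node $I$, fold $D\subset I$ and line $i\in D$ on the opposite side, do the following.
>
> 1. Retain each observed entry $(i,j)$ with $j\in I\setminus D$, independently with probability $t_i(I\setminus D)$. Let $N$ be the set of retained $j$.
> 2. With $b_j^D$ the rows of $B^k(I\setminus D)$, compute
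> $$u_i=\arg\min_u\sum_{j\in N}\frac{\big((1+s_j)x_{ij}-\langle b^D_j,u\rangle\big)^2}{s_j(1+s_j)}.$$
> 3. Define row $i$ of $B^{k+1}(I)$ as follows.
>    - (a) If $\gamma^k>(\log n)^{-10}$, take $R_D(u_i+z_i)$, where $z_i\sim N(0,\gamma^{k+1}\lambda_i(1-1/\eta)I)$. Here $R_D$ is the orthogonal polar factor of the upper right block of $\mathcal G([B^k(I\setminus D_1),B^k(I\setminus D)])$, with missing rows set to zero.
>    - (b) Otherwise take $T_D^{-T}u_i$, where $T_D$ minimizes $\sum_{j\in I\setminus(D\cup D_1)}W_{i_0j}\|T_Db_j^D-b_j^{D_1}\|^2$.
>
> Finally, fit all lines on the opposite side to the last iterate at the largest node, by ordinary least squares. Fit all lines on the remaining side to these fits. Return the product $\hat X$.

Step 2 is the limit as $t\downarrow0$ of an IRLS-0 update with the factored weight $(\hat V\hat V^T+t\operatorname{diag}(s_j/(1+s_j)))^{-1}$, where $\hat v_j=b_j/(1+s_j)$. Each line thus has its own regularization parameter.

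### C. One least squares step

Call a random matrix $M$, depending on the indicators of one line, *stable* if it is always bounded by $n^C$ and the following holds outside a negligible event: $\|M\|\le L$, and switching one indicator changes $M$ by a matrix of rank at most one and norm at most $L$.

**Lemma II.3.** *Let $\xi_j$ be independent Bernoulli variables with means $p_j\le C_0r/n$, and let $N=\{j:\xi_j=1\}$. Let $\mu\in[1/4,\Lambda]$, put $v_j=\mu/(\mu+\lambda_j)$, and suppose that the numbers $w_j=p_jv_j/r$ sum to one. Let $a_j,g_j\in\mathbb R^r$ be fixed vectors such that, with $\alpha=o(1)$:*

1. *$|\|a_j\|^2-r|\le\alpha r$, and both $\sum w_j(a_ja_j^T-I)$ and $\sum w_jv_j(a_ja_j^T-I)$ have norm at most $\alpha$;*
2. *$\|A\|,\|G\|\le C\sqrt n$, and $\|Ax\|_4^4\le C\sqrt\omega\,nr$ for unit vectors $x$;*
3. *$m_-\lambda_jr\le\|g_j\|^2\le m_+\lambda_jr$, where $0\le m_-\le m_+\le C$;*
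4. *$\sigma_{\min}(A_N)^2\ge r/L$ outside a negligible event.*

*Put $Q=(n^{-20}I+\sum_{j\in N}a_ja_j^T/\lambda_j)^{-1}$ and $M=Q\sum_{j\in N}a_jg_j^T/\lambda_j$. Then $M$ is stable, and*
$$\mathbb EM=\sum_jw_ja_jg_j^T+O(\alpha+\delta).$$
*The eigenvalues of $\mathbb EMM^T$ lie within $C(\alpha+\delta+\|\mathbb EM\|)$ of the interval $[m_-\mu,m_+\mu]$.*

The term $n^{-20}I$ only supplies polynomial bounds on negligible events. Elsewhere it changes $M$ by less than $n^{-10}$, and we omit its contributions below.

*Proof:* Let $E=G-AM$, with rows $E_j$. By (T1), outside a negligible event,
$$\|Q\|\le L/r,\quad\|M\|\le L,\quad\|E\|\le L\sqrt n,\quad\|E_j\|\le L\sqrt r,\quad\|E_N\|\le L\sqrt r.$$
The same bounds hold when one or two indicators are set to zero.

Let $Q^{(j)}$ and $e_j$ be the values of $Q$ and $E_j$ at $\xi_j=0$. Put $\kappa_j=a_j^TQ^{(j)}a_j$ and $\theta_j=1/(\lambda_j+\kappa_j)$. These quantities do not depend on $\xi_j$. Switching $\xi_j$ on has the effect

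$$Q\mapsto Q-\theta_jQ^{(j)}a_ja_j^TQ^{(j)},\qquad M\mapsto M+\theta_jQ^{(j)}a_je_j^T,\qquad E_j\mapsto\lambda_j\theta_je_j. \tag{4}$$

This proves stability.

*The resolvent.* For a unit vector $x$, the Efron–Stein inequality and (4) give
$$\operatorname{Var}(x^TQx)\le C(r/n)\,\mathbb E\|AQx\|_4^4\le\delta/r^2.$$
Put $k_j=a_j^T(\mathbb EQ)a_j$ and $\bar\theta_j=1/(\lambda_j+k_j)$. The law of $\kappa_j$ is that of $a_j^TQa_j$ conditioned on $\xi_j=0$. Hence $\mathbb E(\theta_j-\bar\theta_j)^2\le\delta$.

Let $\bar Q=(\sum p_j\bar\theta_ja_ja_j^T)^{-1}$. Since $k_j\le L$, we have $\|\bar Q\|\le L/r$. Taking expectations in $I=\sum\xi_j\theta_jQ^{(j)}a_ja_j^T$ yields
$$I=\mathbb E\Big[Q\sum_jp_j\frac{(1-\xi_j)\theta_j}{1-p_j}a_ja_j^T\Big].$$
The fraction differs from $\bar\theta_j$ by at most $\delta$ in $L^2$. Replacing it by $\bar\theta_j$ changes the right side, applied to a unit vector, by at most $(L/r)(r/n)\|A\|^2\delta$. Thus $\mathbb EQ=\bar Q+O(\delta/r)$.

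Suppose $k=\max_jk_j\ge\mu$. Since $\lambda_j\ge1$, we have $\bar\theta_j\ge\frac{1+\mu}{1+k}\cdot\frac1{\lambda_j+\mu}$. Hypothesis 1 then gives
$$k\le(1+C\alpha)\,\mu\,\frac{1+k}{1+\mu}+\delta,$$
so $k\le\mu+O(\alpha+\delta)$. The reverse inequalities apply if $\min_jk_j\le\mu$. Therefore

$$k_j=\mu+O(\alpha+\delta),\qquad\bar Q=(\mu/r)\big(I+O(\alpha+\delta)\big). \tag{5}$$

*The mean.* Put $\bar M=\bar Q\sum p_j\bar\theta_ja_jg_j^T$. By (5), $\bar M=\sum w_ja_jg_j^T+O(\alpha+\delta)$. The normal equations read $\sum\xi_j\theta_ja_je_j^T=0$. Subtracting $\sum p_j\bar\theta_ja_jE_j^T=\bar Q^{-1}(\bar M-M)$ gives

$$M-\bar M=\bar Q\sum_j\bar\theta_j(\xi_j-p_j+\xi_j\chi_j)\,a_je_j^T, \tag{6}$$

where $\chi_j=\theta_j/\bar\theta_j-1+p_j(1-\lambda_j\theta_j)$. This variable is independent of $\xi_j$, and $\mathbb E\chi_j^2\le\delta$.

Fix a unit vector $x$ and put $f_j=\bar\theta_ja_j^T\bar Qx$, so that $\sum f_j^2\le Cn/r^2$. By (4), the matrix with rows $e_j$, $j\in N$, has norm at most $L\sqrt r$. Hence
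$$\mathbb E\Big\|\sum_j\xi_j\chi_jf_je_j\Big\|^2\le Lr\sum_jp_jf_j^2\,\mathbb E\chi_j^2\le\delta.$$
The other part of (6) is centered. Thus $\|\mathbb EM-\bar M\|\le\delta$.

*The covariance.* For $j\ne l$, averaging over $\xi_j,\xi_l$ and using (4) gives
$$\big|\mathbb E(\xi_j-p_j)(\xi_l-p_l)\langle e_j,e_l\rangle\big|\le p_jp_l\,\mathbb E\big[(a_j^TQa_l)^2|\langle E_j,E_l\rangle|\big].$$
The right side is symmetric in $j,l$. Its row sums are at most
$$C(r/n)^2\,\mathbb E\big[\|AQa_j\|_4^2\,\|EE_j\|\big]\le\delta r^2/n.$$
So the off-diagonal terms contribute at most $\delta$, and $\Xi=\mathbb E(M-\bar M)(M-\bar M)^T$ satisfies
$$x^T\Xi x=\sum_jp_jf_j^2\,\mathbb E\|e_j\|^2+O(\delta).$$

Let $\beta=\alpha+\delta+\|\mathbb EM\|$. By (4), $\mathbb E\|E_j\|^2$ lies between $(1-p_j)\mathbb E\|e_j\|^2$ and $\mathbb E\|e_j\|^2$. Expanding $E_j=g_j-M^Ta_j$ therefore gives
$$\mathbb E\|e_j\|^2=\|g_j\|^2+a_j^T\Xi a_j+O(\beta r).$$
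Put $\psi=\sum w_jv_j\le\Lambda/(1+\Lambda)$. By (5) and hypothesis 1,
$$r\sum p_jf_j^2=\psi+O(\beta),\qquad r\sum p_j\lambda_jf_j^2=\mu(1-\psi)+O(\beta).$$
The largest eigenvalue $z$ of $\Xi$ thus obeys $z\le m_+\mu(1-\psi)+\psi z+C\beta(1+z)$. Here the coefficient of $z$ in the error is in fact $O(\alpha+\delta)=o(1)$, so $z\le m_+\mu+C\beta$. The smallest eigenvalue is bounded below in the same way. Finally, $\mathbb EMM^T=\Xi+O(\beta)$. ■

The next lemma turns such expectations into statements about a whole fold.

**Lemma II.4.** *Let $h_i=M_iy_i+\zeta_i$ for $i\in D$. Assume that all $M_i,y_i,\z_i$ are independent, the $M_i$ are stable, the $\zeta_i$ are centered Gaussians, and $\mathbb Eh_ih_i^T\preceq CI$. Then w.o.p., for all $i$, all test vectors $v$ and all unit vectors $x$,*
$$\|h_i\|^2=\operatorname{Tr}\mathbb Eh_ih_i^T+O(\delta r),\qquad\langle h_i,y_i\rangle=\operatorname{Tr}\mathbb EM_i+O(\delta r),$$
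$$\Big\|\sum v_i(h_ih_i^T-\mathbb Eh_ih_i^T)\Big\|+\Big\|\sum v_i(h_iy_i^T-\mathbb EM_i)\Big\|\le\delta n,\qquad\|Hx\|_4^4\le L\omega nr.$$

*Proof:* Outside a negligible event, switching an indicator changes $\|M_i\|_F^2$ and $\operatorname{Tr}M_i$ by at most $L$. The sum in (T2) is then at most $L(|N|+d_i)\le Lr$. Taking $t=\log^2n$ shows that both quantities are w.o.p. within $L\sqrt r$ of their means. Gaussian concentration of quadratic forms, conditional on $M_i$, gives the first line. The bounds on the sums follow from (T1). The last bound follows from (T3), conditional on all $M_i$. ■

### D. Initialization

A *linear step* at line $i$ computes $f_i=r^{-1}\sum_j\xi_{ij}x_{ij}f_j^{(i)}$. The input $F^{(i)}$ may depend on the index $i$, but is independent of the factors and indicators of its cell. Thus $f_i=(C_i+M_i)y_i$, where $\mathbb EM_i=0$ and

$$C_i=\frac1r\sum_jp_{ij}f_j^{(i)}y_j^T,\qquad\mathbb EM_iM_i^T=\frac1{r^2}\sum_jp_{ij}(1-p_{ij})\|y_j\|^2f_j^{(i)}f_j^{(i)T}. \tag{7}$$

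**Lemma II.5.** *Suppose that the inputs have $k\le n$ columns and norm at most $L\sqrt n$. Then w.o.p.*
$$\|f_i\|^2\le L\big(k+\max_j\|f^{(i)}_j\|^2/r\big).$$
*For every test vector $v$, the sums of $v_if_iy_i^T$ and of $v_if_if_i^T$ over the cell are w.o.p. within $Ln\sqrt{k/n+\omega}$ of their means. The same holds for $v_if_if_i'^T$, where $f_i'$ is a second such step.*

*Proof:* Both matrices in (7) have norm at most $L$. Apply (T1) to $M_i$, regarded as a vector. This gives $\|M_i\|_F\le L(\sqrt k+\max_j\|f_j^{(i)}\|/\sqrt r)$, and the first claim follows since $y_i$ is Gaussian. The vectors $f_i,f_i',y_i$ therefore have squared norms at most $Ln(k/n+\omega)$, and their second moment matrices are at most $LI$. Apply (T1) again. ■

A single line sees only part of the other side. Walks through reserved cells let us form uniform averages nonetheless.

Let $F$ be indexed by one side of a node, and let $i$ be a new line on that side. To *transport* $F$ to $i$, first divide row $j$ by $nP^m(i,j)$. Then make $m$ linear steps, passing through $m-1$ new reserved cells and ending at $i$. At a line $l$, the first step uses the coefficient $1/d_l$ in place of $1/r$, and later steps use $K/d_l$.

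To define $\mathcal G(F)$, transport $F$ to each line $i$ of one further reserved cell, along two disjoint sequences of cells. Average the products $f_if_i'^T$ of the two results.

**Lemma II.6.** *Let $F$ have $k\le n$ columns, satisfy $\|F\|\le L\sqrt n$, and be independent of the new cells. Put $C_F=F^TY/n$. W.o.p., the last step of each transport has $C_i=C_F+O(L\sqrt{k/n+\omega})$, and*
$$\mathcal G(F)=C_FC_F^T+O\big(L\sqrt{k/n+\omega}\big).$$
*All intermediate matrices have norm at most $L\sqrt n$. If $k=r$ and $\|f_j\|^2\le Lr$ for all $j$, their rows also have squared norm at most $Lr$.*

*Proof:* The norm bounds follow from Lemma II.5, applied a constant number of times. We claim that the mean matrix at line $l$ in step $t$ is
$$\sum_j\frac{P^t(l,j)}{nP^m(i,j)}f_jy_j^T+O\big(L\sqrt{k/n+\omega}\big).$$
This is exact for $t=1$. For the induction step, Lemma II.5 replaces the products $f_{l'}y_{l'}^T$ in (7) by their means. By (2),
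$$K\sum_{l'\in D}P(l,l')P^t(l',j)=P^{t+1}(l,j)+O(n^{-4/3}).$$
The resulting error is at most $Cn^{-4/3}\|F\|\|Y\|\le L\sqrt\omega$. Now take $t=m$ and $l=i$. The last steps of the two transports use disjoint indicators, so $\mathbb Ef_if_i'^T=C_iC_i'^T$. Lemma II.5 completes the proof. ■

**Lemma II.7.** *In $O(\log\log n)$ stages one can compute matrices $F(I)$ with $r$ columns such that w.o.p. $\|F\|\le C\sqrt n$, $\|f_j\|^2\le Lr$ for all $j$, and $F^TY/n$ is within $\delta$ of an orthogonal matrix.*

*Proof:* Declare each column a *seed* independently with probability $q=(\log n)^{-C_2}$. We form vectors $f_j$ with one coordinate for each seed. Initially $f_j$ is $q^{-1}$ times the $j$th coordinate vector if $j$ is a seed, and is zero otherwise. For $i\in D\subset I$, update from the child $J=I\setminus D$ by
$$f_i=Z_i^{-1}\sum_{j\in J}\xi_{ij}x_{ij}f_j/\lambda_j,\qquad Z_i=\sum_{j\in J}p_{ij}/\lambda_j.$$
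By (3), $Z_i\ge(1+2\varepsilon)r/\lambda_i$.

For the analysis, put $\varphi_j=Y_{\rm seed}^Tf_j\in\mathbb R^r$. These vectors obey the same recursion. At node $I$ they involve only seeds in $I$, so the required independence is preserved. We claim that after $t$ steps, for nonnegative test vectors $v$,
$$\Big\|\sum_{j\in I}v_j(\varphi_jy_j^T-I)\Big\|\le\beta_tn,\qquad\sum_{j\in I}v_j\varphi_j\varphi_j^T\preceq\Big(\sum_{j\in I}v_j(1+\tau_t\lambda_j)+\beta_tn\Big)I.$$
Concentration gives this with $\beta_0=\delta$ and $\tau_0=1/q$. In the next step, the mean matrix in (7) is $I+O(\beta_t)$. The second matrix in (7) has norm at most
$$\frac{(1+\delta)r}{Z_i^2}\sum_{j\in J}p_{ij}\frac{1+\tau_t\lambda_j}{\lambda_j^2}+C\beta_t\le\frac{1+\tau_t}{1+\varepsilon}\lambda_i+C\beta_t.$$
Lemma II.5 gives the claim with $\tau_{t+1}=(1+\tau_t)/(1+\varepsilon)$ and $\beta_{t+1}=C\beta_t+\delta$.

After $O(\log\log n)$ steps, the matrix $\Phi$ with rows $\varphi_j$ satisfies $\|\Phi\|\le C\sqrt n$ and $\sigma_r(\Phi^TY)\ge cn$. Let $F$ be $\sqrt n$ times an orthonormal basis for the column space of the computed matrix. This space contains the columns of $\Phi$ and has dimension at most $2qn$. Hence $\sigma_r(C_F)\ge c$.

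The error in Lemma II.6 is $L\sqrt{q+\omega}$, with an exponent in $L$ that does not depend on $C_2$. Choose $C_2$ to make this error $o(1)$. Restricting $F$ to the top $r$ eigenvectors of $\mathcal G(F)$ preserves $\sigma_r(C_F)\ge c$.

Next, set to zero all rows with squared norm above $r\log^2n$. There are at most $n/\log^2n$ of them, so (T3) shows that $C_F$ changes by $o(1)$. Finally, compute $\mathcal G(F)$ with new reserved cells. Its error is now $\delta$, and $F\mathcal G(F)^{-1/2}$ has the stated properties. ■

We can now define $B^0(I)$. For $i\in D$, transport $F(I\setminus D)$ to $i$. Let $\hat\Xi_i$ be the second matrix in (7) for the last step, with $\|y_j\|^2$ replaced by $r$. It is computable, and we choose $\gamma^0$ to be at least twice our bound $L$ on its norm. Add an independent $N(0,\gamma^0\lambda_iI-\hat\Xi_i)$ vector. Then multiply by $R_D$, formed as in step 3(a) from $F(I\setminus D_1)$ and $F(I\setminus D)$.

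### E. Convergence

We represent an iterate at level $\gamma$ as

$$b_j=O(y_j+\sqrt\gamma\,h_j), \tag{8}$$

where $O$ is invertible and does not depend on $j$. Put

$$a_j=\frac{y_j+\sqrt\gamma\,h_j}{\sqrt{1+\gamma\lambda_j}},\qquad g_j=\frac{\lambda_j\sqrt\gamma\,y_j-h_j}{\sqrt{1+\gamma\lambda_j}}. \tag{9}$$

Substitution in step 2 gives

$$u_i=O^{-T}(y_i+\sqrt\gamma\,M_iy_i). \tag{10}$$

Here $M_i$ is the matrix of Lemma II.3 with $\mu=\mu_i$ and $p_j=t_ip_{ij}$, up to the immaterial regularization. These probabilities sum to at least $(1+1/\Lambda)r$. Hence $|N|\ge(1+c)r$ outside a negligible event.

**Definition II.8.** *An iterate is $\beta$-regular if (8) holds with $O$ orthogonal and, for all $j$, all test vectors $v$ and all unit vectors $x$,*
$$\big|\|h_j\|^2-\lambda_jr\big|\le\beta r,\qquad|\langle h_j,y_j\rangle|\le\beta(1+\sqrt\gamma)r,\qquad\|Hx\|_4^4\le\sqrt\omega\,nr,$$
$$\Big\|\sum v_j(h_jh_j^T-\lambda_jI)\Big\|\le\beta n,\qquad\Big\|\sum v_jh_jy_j^T\Big\|\le\beta n.$$

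**Lemma II.9.** *W.o.p., $B^0$ and all iterates produced by step 3(a) are $\delta$-regular.*

*Proof:* Suppose that the children are $\beta$-regular at level $\gamma$, with $\beta(1+\sqrt\gamma)=o(1)$. We show that the parent is $(C\beta+\delta)$-regular at level $\gamma'=\gamma/\eta$.

*The regression.* Expanding (9) gives hypotheses 1–3 of Lemma II.3, with
$$\alpha+|m_\pm-1|+\Big\|\sum w_ja_jg_j^T\Big\|\le C\beta+\delta.$$

For hypothesis 4, use the Gaussian vectors added when the child was formed. Its alignment matrices are orthogonal and independent of those vectors. So, conditional on everything else, its rows contain independent $N(0,c\gamma I)$ summands. For fixed $N$ and a fixed unit vector $x$, the probability that $\|B_Nx\|\le2t\sqrt r$ is at most $(Ct/\sqrt\gamma)^{|N|}$.

By (T1), $\|B_N\|\le L\sqrt r$ outside a negligible event. A net of mesh $t/L$ shows that this bound and $\sigma_{\min}(B_N)\le t\sqrt r$ hold together with probability at most
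$$(3L/t)^r(Ct/\sqrt\gamma)^{(1+c)r}.$$
This is at most $e^{-r}$ when $t$ is a sufficiently small power of $1/\log n$. Markov's inequality transfers the bound to the conditional probability given the child. Since $\gamma\le L$, hypothesis 4 follows w.o.p.

By (10), $u_i+z_i=O_D(y_i+\sqrt{\gamma'}h_i)$, where $O_D$ is the basis of the child and
$$h_i=\sqrt\eta\,M_iy_i+\zeta_i,\qquad\zeta_i\sim N(0,\lambda_i(1-1/\eta)I).$$
Since $\eta\mu_i=\lambda_i/\eta$, Lemma II.3 gives $\mathbb Eh_ih_i^T=\lambda_iI+O(\beta+\delta)$ and $\mathbb EM_i=O(\beta+\delta)$. Lemma II.4 gives the required estimates within each fold.

*The alignment.* For each child, $B^TY/n$ is a positive scalar of order one times $O_D(I+O(\beta\sqrt\gamma+\delta))$. By Lemma II.6, $R_DO_D=O_{D_1}S_D$, where $S_D$ is orthogonal and $\|S_D-I\|\le C\beta\sqrt\gamma+\delta$. In the common basis $O_{D_1}$, the error is
$$h_i'=S_Dh_i+(S_D-I)y_i/\sqrt{\gamma'}.$$
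The coefficient of $y_i$ has norm at most $C\beta+\delta$. Rotation by $S_D$ preserves the norms in Definition II.8, and changes $\langle h_i,y_i\rangle$ by at most $(C\beta\sqrt\gamma+\delta)r$. Summing over folds proves $(C\beta+\delta)$-regularity. In particular, the new fourth moment bound is $L\omega nr\le\sqrt\omega\,nr$, so the factors $L$ do not accumulate.

For $B^0$, the last step of the transport is stable by (T1) and the row bounds in Lemma II.6. Its mean is within $\delta$ of an orthogonal matrix. The added Gaussian makes the normalized error covariance $\lambda_iI+O(\delta)$. Lemma II.4 and the same alignment argument give $\delta$-regularity.

There are $O(\log\log n)$ steps of type 3(a). The recursion $\beta\mapsto C\beta+\delta$ therefore loses only a power of $\log n$. ■

The remaining $O(\log n)$ steps cannot afford a constant loss each. Their main difficulty is that different regions of the design may drift toward different bases. For every line $i$ on the opposite side, measure this drift by
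$$\Gamma_i=\frac{\sum_{j\in I}W_{ij}h_jy_j^T}{\sum_{j\in I}W_{ij}}.$$

**Lemma II.10.** *W.o.p., every iterate with $\gamma\le(\log n)^{-10}$ has a representation (8) such that, for all $j$ and all unit vectors $x$,*

$$\|h_j\|^2\le2\lambda_jr,\quad\|H\|^2\le2\Lambda n,\quad\|Hx\|_4^4\le\sqrt\omega\,nr,\quad\max\big([\Gamma],\|\Gamma_{i_0}\|\big)\le\frac1{\log n}. \tag{11}$$

*Proof:* Lemma II.9 gives (11) at the first such level. Assume it for the children, and put $\alpha=C\sqrt\gamma+\delta=o(1/\log n)$.

*The regression.* Hypotheses 1–3 of Lemma II.3 hold with $m_-=0$ and $m_+=2+o(1)$. Since $|N|\ge(1+c)r$, the Gaussian matrix $Y_N$ has least singular value at least $c\sqrt r$, except with probability $e^{-cr}$. Markov's inequality again gives the conditional version. By (T1), $\sqrt\gamma\|H_N\|=o(\sqrt r)$, so hypothesis 4 holds too. Writing $\Gamma^D$ for the drift of the child $I\setminus D$, we get

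$$\mathbb EM_i=-(\Gamma_i^D)^T+O(\alpha),\qquad\mathbb EM_iM_i^T\preceq(2\mu_i+o(1))I. \tag{12}$$

At level $\gamma'=\gamma/\eta$, the error $h_i=\sqrt\eta M_iy_i$ has second moment at most $(2\lambda_i/\eta+o(1))I$. Lemma II.4 applies to it.

*The alignment.* The normal equations in step 3(b) give $T_DO_D=O_{D_1}(I+\sqrt\gamma\Delta_D)$, where
$$\|\Delta_D\|\le C\Big\|\sum_{j\in I\setminus(D\cup D_1)}W_{i_0j}(h_j^{D_1}-h_j^D)y_j^T\Big\|+C\sqrt\gamma.$$
This is $o(1)$. Indeed, the sum over a whole child is small by (11), and removing one fold changes it by at most $Cn^{-1}\|H\|\sqrt{n/K}$.

In the common basis $O_{D_1}^{-T}$, the error on fold $D$ is therefore
$$h_i'=(I+O(\sqrt\gamma))h_i+\Delta_D'y_i,\qquad\|\Delta_D'\|=o(1).$$

*The drift.* By (2), every row of $W$ gives weight $(1+O(\delta))/K$ to each fold. So the matrices $\Delta_D'$ contribute the same matrix to every new $\Gamma_l$, up to $O(\delta)$. Also,
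$$K\sum_{i\in D}W_{li}W_{ij}=(W^2)_{lj}+O(n^{-4/3}).$$
Inserting the definition of $\Gamma^D$ gives $K\sum_{i\in D}W_{li}\Gamma_i^D=(W\Gamma^D)_l+O(\delta)$. By Lemma II.4 and (12), the new drift is
$$\Gamma_l'=-\sqrt\eta\,\operatorname*{avg}_{D\subset I}(W\Gamma^D)_l^T+\operatorname*{avg}_{D\subset I}\Delta_D'+O(\alpha).$$
Lemma II.2 yields $[\Gamma']\le\varrho\sqrt\eta/\log n+O(\alpha)$.

It remains to absorb the constant $\Gamma'_0$, the value of $\Gamma'$ at the new reference line, into the basis. Its norm is $o(1)$. Write
$$y_i+\sqrt{\gamma'}h_i'=(I+\sqrt{\gamma'}\Gamma_0')(y_i+\sqrt{\gamma'}h_i''),\qquad h_i''=(I+\sqrt{\gamma'}\Gamma_0')^{-1}(h_i'-\Gamma_0'y_i).$$
Then $\Gamma_l''=\Gamma_l'-\Gamma_0'+O(\alpha)$. Since $\varrho\sqrt\eta<1$, this proves the last bound in (11). On each fold, $h_i''-h_i$ is a combination of $h_i$ and $y_i$ with common matrix coefficients of norm $o(1)$. The first three bounds follow from Lemma II.4, because $2/\eta<2$. ■

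**Theorem II.11.** *The algorithm of Table I takes $n^{O(1)}$ operations, and w.o.p. $\|\hat X-X_0\|_F\le n^{-120}$. This remains true if the observations carry independent $N(0,\nu^2)$ noise with $\nu\le n^{-150}$.*

Here and below we use exact real arithmetic, with matrix decompositions and Gaussian sampling at polynomial cost.

*Proof:* There are polynomially many nodes and stages. By Lemma II.10, the last iterate satisfies (8) and (11) with $\sqrt\gamma\le n^{-130}$.

W.o.p., every line has at least $(1+\varepsilon)r$ observed entries in the largest node, and the corresponding true factors have least singular value at least $c\sqrt r$. The two final fits need no independence. Deterministic perturbation of least squares, in the basis $O$, gives $\|\hat X-X_0\|_F\le n^6(\sqrt\gamma+\nu)$. The basis cancels in the product.

Independent noise preserves the independence structure of Section II-B. Given inputs satisfying the stated bounds, it changes each linear step, and each fit in the true basis, by at most $n^2\nu$ w.o.p. In Lemma II.7 this applies to the vectors $\varphi_j$. All levels are at least $n^{-260}/2$, so each $h_i$ changes by at most $n^{-10}$. This is absorbed in $\delta$ at every induction step. ■

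## III. Exact recovery and examples

### A. Recovery below the threshold

Let $\mathcal T(X)$ denote the tangent space at $X$ to the manifold of rank-$r$ matrices. Noise tolerance implies that the observations determine tangent vectors stably.

**Lemma III.1.** *Under the assumptions of Section II, with probability at least $1-n^{-20}$,*
$$\|\mathcal P_\Omega(Z)\|_F\ge n^{-50}\|Z\|_F\quad\text{for all }Z\in\mathcal T(X_0).$$

*Proof:* Let $t=n^{-100}$ and $\nu=n^{-150}$. Let $U',V'$ be independent copies of $U,V$, and put $\Delta=U'V^T+UV'^T$. The matrix
$$(U+tU')(V+tV')^T=X_0+t\Delta+t^2U'V'^T$$
has the law of $(1+t^2)X_0$. By Theorem II.11, its entries on $\Omega$ with noise level $\nu$, together with $X_0$, give an estimate of $\Delta$ with error at most $n^{-19}$ w.o.p.

Deleting $t^2U'V'^T$ from the data changes the joint law by at most $t^2\mathbb E\|U'V'^T\|_F/\nu\le n^{-48}$ in total variation. Hence the same accuracy is attained from noisy observations of $X_0+t\Delta$, except with probability $n^{-40}$.

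Condition on $U,V,\Omega$. W.o.p. both factors have least singular value at least one, and then $\Delta$ is Gaussian with covariance at least the identity on $\mathcal T(X_0)$. Suppose that a unit tangent vector $Z$ has $\|\mathcal P_\Omega Z\|_F<\nu/t$. Write $\Delta=gZ+\Delta'$, with $g\sim N(0,1)$ independent of $\Delta'$. Even given $\Delta'$, the posterior law of $g$ is Gaussian with variance
$$\big(1+t^2\|\mathcal P_\Omega Z\|_F^2/\nu^2\big)^{-1}\ge\tfrac12.$$
Every estimator then fails with conditional probability at least $1/2$. So such a $Z$ exists with probability $O(n^{-40})$. ■

Let $X^0$ be a best rank-$r$ approximation of $\hat X$. Let $Z^k$ minimize $\|\mathcal P_\Omega(Z-X_0)\|_F$ over $Z\in\mathcal T(X^k)$, and let $X^{k+1}$ be a best rank-$r$ approximation of $Z^k$.

**Theorem III.2.** *For every $\phi<1$ and $c_0,C_0>0$ there is $C_1$ with the following property. Let $X_0$ have independent standard Gaussian factors, and let $r$ and $p$ be known. Suppose that (A1)–(A3) hold, $\mathrm{FR}^*\le\phi$, and $n$ is large. Then $X^0$ and each further iterate take $n^{O(1)}$ operations, and with probability at least $1-n^{-10}$,*
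$$\|X^k-X_0\|_F\le2^{-2^k}\qquad\text{for all }k\ge0.$$

*Proof:* Put $\epsilon_k=\|X^k-X_0\|_F$. W.o.p., $\epsilon_0\le2n^{-120}$ and $\sigma_r(X_0)\ge1$. The standard tangent space estimates [21, Section 4] then give
$$\|\mathcal P_{\mathcal T(X^k)}-\mathcal P_{\mathcal T(X_0)}\|\le2\epsilon_k,\qquad\|X_0-\mathcal P_{\mathcal T(X^k)}X_0\|_F\le\epsilon_k^2.$$
If $\epsilon_k\le n^{-50}/12$, Lemma III.1 implies that $\mathcal P_\Omega$ has least singular value at least $n^{-50}/2$ on $\mathcal T(X^k)$. Thus $\|Z^k-X_0\|_F\le(1+2n^{50})\epsilon_k^2$. Truncation at most doubles the error, so $\epsilon_{k+1}\le6n^{50}\epsilon_k^2$. The result follows by induction. ■

### B. Nonuniqueness above the threshold

**Theorem III.3.** *Let $X_0$ have independent standard Gaussian factors, with $r\to\infty$ and $r=o(n)$. If $\mathrm{FR}^*\ge\phi$ for a constant $\phi>1$, then with probability tending to one, infinitely many rank-$r$ matrices agree with $X_0$ on $\Omega$.*

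*Proof:* Choose $S$ with $e(S)\le r|S|/\phi$. By Chernoff's bound, with probability tending to one, at most $(1-c)r|S|$ observed entries lie on its lines.

Fix the factors outside $S$, and consider the map from the factors in $S$ to the full matrix. Its differential vanishes only on variations of the form $(UG,-VG^T)$, with $G\in\mathbb R^{r\times r}$. If at least $r$ rows or at least $r$ columns lie outside $S$, then almost surely $G=0$. Otherwise $|S|\ge n-2r$, and the kernel has dimension at most $r^2=o(r|S|)$.

In both cases the rank of this differential exceeds the number of observations that depend on the factors in $S$. The observation map is polynomial, so almost surely it has locally constant rank. Its fiber through the true factors is then a manifold on which the full matrix is not constant. ■

### C. Examples

We take $n_1=n_2=N$. For a design that is constant on blocks, $r|S|-\phi\,e(S)$ is affine in the fraction of each class of lines that belongs to $S$. Hence $\mathrm{FR}^*$ is attained on a union of classes.

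*A block that is never observed.* Let $p_{ij}=d/N$, except on an $\alpha N\times\alpha N$ block where $p_{ij}=0$, with $0\le\alpha<1$ fixed. Checking the four classes gives
$$\mathrm{FR}^*=\frac{2r}{d(1-\alpha^2)}.$$
To first order this is the ordinary FR. So, in the rank range (A3), any fixed oversampling factor above one suffices for efficient recovery, even if 99% of the matrix can never be observed.

*Popular and unpopular lines.* Let $p_{ij}=(d/N)a_ia_j$, where half of each side has $a_i=1$ and the other half has $a_i=1/4$. The total count requires $d>5.12\,r$, and the count on a single line requires $d>6.4\,r$. Neither is the threshold. The unpopular lines together have $|S|=N$ and $e(S)=9dN/64$, and this set attains $\mathrm{FR}^*$. The transition from nonuniqueness to efficient recovery occurs at $d=64r/9$, where FR is asymptotically $0.72$.

## IV. Summary and Future Work

For Gaussian factors and known sampling probabilities satisfying (A1)–(A3), the local ratio $\mathrm{FR}^*$ determines a sharp threshold for polynomial-time completion. The counting condition gives one weight for each line. With these weights, least squares follows a geometric schedule from a weak initial estimate to the region of quadratic convergence.

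Several questions remain. We do not treat unknown sampling probabilities, ill-conditioned or deterministic matrices, or ranks proportional to $n$. Nested cross-fitting also makes the degree of the running time large. It would be useful to know whether a single run of IRLS-0, with the diagonal regularization suggested by (1), reaches the same threshold.
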